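# Robust Agents Learn Belief Hierarchies of Any Depth

Claude

*Autonomous unpublished manuscript*

## 1 IDENTIFICATION OF BELIEF HIERARCHIES

### 1.1 Setup and Assumptions

We ask what the optimal policy oracle of one agent reveals when the other agents also adapt to each distribution shift. Each of them acts on its own utility, observations and possibly mistaken causal model. That model contains models of the remaining agents, and so on.

We show that one oracle determines this nested structure, with no limit on its depth. With two agents, binary actions and one three-valued state, a single binary decision already determines almost every hierarchy in which each agent is sure whom it faces. The limit is on uncertainty instead. Suppose that at most $k$ agents along any chain of nested beliefs are unsure whom they face, and let $N$ be the dimension defined in Assumption 4. Identification holds when $N\ge k+3$ (Theorem 1), and for every $k$ it can fail when $N=k+2$ (Theorem 3).

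Richens and Everitt [11] recover a causal model from the oracle of an agent with known utility in an unmediated task. Ceriscioli and Mohan [3] allow mediation, and give conditions under which one agent reveals an environment that it shares with others. The correctness proof for LearnCID [4] describes several agents but analyzes a single decision. These results recover one causal model. Here one oracle yields a utility, an observation set and a causal model for every real or imagined agent.

Our hierarchies are a variant of networks of influence diagrams [7] and of finite-depth incomplete-information MAIDs with recursive best response [6]. Kenton et al. [8] discover agents by intervening on mechanisms and observing the responses of other mechanisms. Game theorists distinguish hierarchies by designing the game or mechanism [2, 5], and Kneeland [9] measures orders of rationality by changing payoffs along a ring of players. We use a similar relay of best responses. However, our game is fixed, all levels face the same shift, and the dimension of the set of shifts does not grow with the depth. We know of no earlier identification result in this setting.

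There are $r\ge2$ agents, with decisions $D_1,\dots,D_r$. The chance nodes are divided into *actions* $A=(A_1,\dots,A_r)$, *states* $X$ and *signals* $Z$. Each of these variables has finitely many values, and at least two. The only child of $D_i$ is $A_i$, which has no other parent. States, signals and the utility node $U$ have parents in $A\cup X$. Decisions have parents in $Z$. A signal may depend on an action, so moves can be sequential.

**Definition 1 (Shifts [4, 11]).** A *local intervention* chooses a map $f_V:\mathrm{Im}(V)\to\mathrm{Im}(V)$ for each chance node $V$ and replaces the value $v$ produced by its mechanism with $f_V(v)$. A *shift* is a probability distribution $\sigma$ over local interventions. Agents know $\sigma$, but not which intervention is drawn.

**Definition 2 (Belief hierarchy).** A *hierarchy* $H$ is a finite rooted tree. Its leaves are *anchors* and its other vertices are *types*. Each vertex $v$ has an owner $i(v)\in[r]$ and an observation set $O_v\subseteq Z$. The root is a type of agent 1. An anchor carries a fixed policy $\pi_v(d\mid z_{O_v})$. A type $t$ carries:

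- parent sets and conditional probability tables (CPTs) for the states and signals;
- a utility function $u_t$;
- for each $j\ne i(t)$, a nonempty set of successors $c$ owned by $j$, at most one of them an anchor, with weights $p_c>0$ summing to one.

Adding the edges $O_v\to D_{i(v)}$, for $v=t$ and for each successor $v$ of $t$, gives a graph $G_t$, which must be acyclic.

Thus each type has its own causal influence diagram (CID), in which $D_j$ follows the policy $\sum_{c:\,i(c)=j}p_c\pi_c$. The root describes the true environment. We say that $s$ is *above* $t$, and $t$ *below* $s$, if $s\ne t$ lies on the path from the root to $t$. A type is *uncertain* if two of its successors have the same owner.

**Definition 3 (Policy oracle).** A *response profile* for $\sigma$ gives each type $t$ a policy $\pi_t(d\mid z_{O_t})$ that is optimal in its CID under $\sigma$, given its successors' policies. An *oracle* for $H$ maps every shift to the root's policy, viewed as a function of $z$, in some response profile.

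Response profiles exist by induction from the leaves. Ties may be broken arbitrarily. Our assumptions are as follows.

**Assumption 1.** The variables are known. The CPTs $Q_i(a_i\mid d_i)$ are known, are shared by all types, and have pairwise distinct rows.

As in Assumption 4 of [4], the CPTs of children of decisions are given. The simplest case is $A_i=D_i$.

**Assumption 2.** An oracle for $H$ is available on all shifts.

We need no knowledge of the tree, its depth or any utility, and we never mask an observation.

**Assumption 3.** Every path from the root contains at most $k$ uncertain types.

Private information carried by signals does not count toward $k$.

**Assumption 4.** In every $G_t$, all actions are parents of $U$. Moreover, writing $X_t$ for the states that are parents of $U$ in $G_t$,
$$N:=\min_t|\mathrm{Im}(X_t)|\prod_{j=1}^r\big(|\mathrm{Im}(A_j)|-1\big)\ \ge\ k+3.$$

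This takes the place of Assumptions 8 and 9 of [4], which fail here because decisions affect utilities only through actions.

### 1.2 Proof

The proof uses shifts that turn every CID in the hierarchy into a parity game at once. In such a game, a change of decision deep in the tree can be relayed to the root.

Fix $z\in\mathrm{Im}(Z)$. For an action profile $a$ and a local intervention $f$ on $X\cup Z$, define
$$F^z_t(a,f):=\mathbb E_t\big[u_t\,\mathbf 1\{Z_{O_t}=z_{O_t}\}\ \big|\ do(A=a);f\big].$$
We usually omit $z$. For nonempty $S\subseteq[r]$, let $R_S$ be the space of real functions $\rho(a,f)$ such that:

- $\sum_{a_j}\rho(a,f)=0$ for each $j\in S$;
- if $|S|\ge2$, then $\rho(a,f)=0$ unless $f$ sets $Z$ to the constant $z$.

Note that $R_{[r]}\subseteq R_S\subseteq R_{\{i\}}$ for $i\in S$. A *probe* is a family $\rho=(\rho_S)\in\bigoplus_SR_S$. It is a *parity probe* if $\rho_S=0$ for all $S\ne[r]$.

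Let $\beta_t$ be the linear form $\langle\cdot,F_t\rangle$ restricted to $R_{[r]}$. If elements of $R_{[r]}$ are viewed as functions of $a$ and the maps on $X$, then $\beta_t$ does not depend on $z$. Call $H$ *regular* if the forms $\beta_t$ of any $k+3$ or fewer distinct types are linearly independent.

**Lemma 1.** *Fix everything in $H$ except the utility tables. Under Assumption 4, $H$ is regular for almost all utilities.*

*Proof.* The map $u_t\mapsto\beta_t$ is linear. When $f$ sets $X=x$ and $Z=z$, we have $F_t(a,f)=u_t(a,x)$. Testing against functions $\rho$ supported on such interventions shows that the map has rank at least $N$. So, given at most $k+2$ other forms, the tables $u_t$ that put $\beta_t$ in their span form a proper subspace. The claim follows by Fubini's theorem and induction on the number of forms. □

Choose functions $g_j:\mathrm{Im}(A_j)\to\mathbb R$. Put $h_j(d):=\sum_yQ_j(y\mid d)g_j(y)$, and let $h_j^+$ and $h_j^-$ be its maximum and minimum. For a vertex $v$, let $m_v$ be the mean of $h_{i(v)}$ under $\pi_v(\cdot\mid z_{O_v})$. The *input* of a type $t$ is the vector
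$$\mu=(\mu_j)_{j\ne i(t)},\qquad \mu_j:=\sum_{c:\,i(c)=j}p_cm_c,$$
where $c$ ranges over the successors of $t$. Let $M_t$ be the finite set of inputs obtained when every successor that is a type has $m_c\in\{h^+_{i(c)},h^-_{i(c)}\}$.

Call $g$ *admissible* if each $h_j$ is injective, $-1<h_j^-<0<h_j^+<1$, and no vector in any $M_t$ has a zero entry, for any $z$. Any two hierarchies have a nonempty open set of common admissible $g$. Indeed, $h_j$ is injective for almost all $g_j$ by Assumption 1. Adding a constant to $g_j$ adds it to $h_j$ and to every $\mu_j$, so we can place zero between $h_j^-$ and $h_j^+$ while avoiding finitely many values. We then rescale. All the conditions are open.

For a type $t$ with owner $i$, define a linear form on probes by
$$\ell_{t,\mu}(\rho):=\sum_{S\ni i}\langle\rho_S,F_t\rangle\prod_{j\in S\setminus\{i\}}\mu_j.\tag{1}$$

The next lemma uses the fact, familiar from nonsignaling correlations [1], that signed mixtures of local maps can realize any kernel without signaling between coordinates. We prove the case we need.

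**Lemma 2.** *For every probe $\rho$ there is a shift, depending only on $g$, $z$ and $\rho$, with the following property. In every response profile, a type $t$ with input $\mu$ has $m_t=h^+_{i(t)}$ if $\ell_{t,\mu}(\rho)>0$, and $m_t=h^-_{i(t)}$ if $\ell_{t,\mu}(\rho)<0$.*

*Proof.* Consider the span of the kernels $\mathbf 1\{f_{A_j}(y)=a\}$. The constant maps give every function $\varphi(a)$. Now take the map that sends $y_0$ to $b$ and everything else to $b'$, and subtract the constant map $b'$. This gives $(\delta_b-\delta_{b'})(a)\mathbf 1\{y=y_0\}$. Hence the span contains $\varphi(a)g_j(y)$ whenever $\sum_a\varphi(a)=0$.

Taking tensor products, we obtain real weights $\tau(f_A,f)$ on local interventions such that
$$\sum_{f_A}\tau(f_A,f)\,\mathbf 1\{f_A(y)=a\}=\sum_S\rho_S(a,f)\prod_{j\in S}g_j(y_j).\tag{2}$$
Summing over $a$ and $f$ shows that $\tau$ has total mass zero. Let $\sigma_0$ be uniform on all local interventions. Then $\sigma_0+\varepsilon\tau$ is a shift for small $\varepsilon>0$.

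In the CID of $t$, let $q_j(y_j\mid z')$ be the distribution of $A_j$, before its local map is applied, that the policy for $D_j$ induces at signals $z'$. Put $J^{z'}(a,f):=\mathbb E_t[u_t\mathbf 1\{Z=z'\}\mid do(A=a);f]$. By the factorization of the CID, the expected utility under $(f_A,f)$ is
$$\sum_{y,a,z'}\mathbf 1\{f_A(y)=a\}\,J^{z'}(a,f)\prod_jq_j(y_j\mid z').$$
Under $\sigma_0$, the profile $f_A(y)$ is uniform and independent of $f$ for every $y$. So $\sigma_0$ contributes a constant that depends on no policy. By (2), $\varepsilon\tau$ contributes
$$\varepsilon\sum_S\sum_{z'}\langle\rho_S,J^{z'}\rangle\prod_{j\in S}\sum_{y_j}q_j(y_j\mid z')g_j(y_j).$$
When $|S|\ge2$, only $z'=z$ contributes. Therefore the terms that involve $\pi_t(\cdot\mid z_{O_t})$ add up to $\varepsilon\,m_t\,\ell_{t,\mu}(\rho)$, which an optimal policy maximizes. □

From now on $H$ is regular and $g$ is admissible. We use three facts that follow from (1), for $\mu\in M_t$ and $i=i(t)$.

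- **(F1)** On parity probes, $\ell_{t,\mu}$ is a nonzero multiple of $\beta_t$.
- **(F2)** On the component $R_{\{j\}}$, it is the nonzero form $\langle\cdot,F_t\rangle$ if $j=i$, and zero otherwise.
- **(F3)** On the component $R_{\{i,j\}}$, it is $\mu_j$ times the nonzero form $\langle\cdot,F_t\rangle$.

In particular, distinct pairs $(t,\mu)$ give distinct hyperplanes $\ker\ell_{t,\mu}$. A probe is *generic* if it lies on none of them. At a generic probe, Lemma 2 and induction from the leaves determine each type's input $\mu$ and its *sign* $\operatorname{sgn}\ell_{t,\mu}(\rho)$, whatever the tie-breaking. The oracle reveals the sign of the root.

A nonzero linear form $\ell$ is a *wall on* an open ball $B$ if it vanishes at the center of $B$ and the root's sign equals $\operatorname{sgn}\ell$ almost everywhere on $B$. Walls depend only on the oracle. We will read parameters from them, as is done with critical mixtures in [11] and with region boundaries of ReLU networks in [12].

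For a type $s$ with owner $i$, and $e=\pm1$, define the open cone
$$K_s^e:=\Big\{\rho:\ e\langle\rho_{\{i\}},F_s\rangle>\sum_{S\ni i,\ |S|\ge2}|\langle\rho_S,F_s\rangle|\Big\}.$$
Since $|\mu_j|<1$, the type $s$ has sign $e$ on $K_s^e$ whatever its input.

**Lemma 3.** *Every wall on a ball $B$ is a multiple of exactly one form $\ell_{t,\mu}$ with $\mu\in M_t$. The input of $t$ equals $\mu$ on a nonempty open subset of $B$. If $s$ is above $t$, then $B$ is contained in neither $K_s^+$ nor $K_s^-$.*

*Proof.* Let $\ell$ be the wall. Choose a point of $B\cap\ker\ell$ that lies on no other hyperplane of the arrangement, and cross $\ker\ell$ near that point. The root changes sign, so $\ker\ell=\ker\ell_{t,\mu}$ for some pair $(t,\mu)$, which is unique.

No other form changes sign in the crossing. By induction from the leaves, every type off the path from the root to $t$ keeps its sign. The type $t$ changes sign only if its input is $\mu$. A type above $t$ changes sign only if its successor on the path does. As the root changes sign, so does every type on the path. Both remaining claims follow. □

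We call such a wall a *wall of $t$*. The next lemma shows that every type has one, however deep it lies.

**Lemma 4.** *Suppose Assumption 3 holds. Let $t$ be a type, and let $s\ne t$ be a type that is not above $t$. There is a parity probe $\rho^0$ such that:*

1. *$\beta_v(\rho^0)\ne0$ unless $v$ is $s$, $t$ or a type above $t$;*
2. *for each $e=\pm1$, every neighborhood of $\rho^0$ contains a ball $B\subseteq K_s^e$ on which the input $\mu$ of $t$ is constant and one of $\pm\ell_{t,\mu}$ is a wall.*

*The same holds with all mention of $s$ omitted.*

*Proof.* Let $T$ consist of $s$, $t$ and the uncertain types above $t$. Then $|T|\le k+2$. By regularity, no $\beta_v$ with $v\notin T$ lies in the span of the forms of $T$. So there is a parity probe $\rho^0$ with $\beta_v(\rho^0)=0$ exactly when $v\in T$. Near $\rho^0$, every $v\notin T$ obeys the *parity rule*
$$\operatorname{sgn}\ell_{v,\mu}=\operatorname{sgn}\beta_v(\rho^0)\prod_j\operatorname{sgn}\mu_j\qquad(\mu\in M_v).\tag{3}$$

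The forms of $T$ are independent on $R_{[r]}$, which is contained in every $R_{\{j\}}$. Hence, for any numbers $(\alpha_v)_{v\in T}$, there is a probe $\rho^1$ with
$$\langle\rho^1_{[r]},F_v\rangle=1,\qquad\langle\rho^1_{\{i(v)\}},F_v\rangle=\alpha_v\qquad(v\in T),$$
and $\rho^1_S=0$ for $1<|S|<r$. At $\rho^*=\rho^0+\eta\rho^1$ with small $\eta>0$, rule (3) holds outside $T$, while
$$\ell_{v,\mu}(\rho^*)=\eta\Big(\alpha_v+\prod_j\mu_j\Big)\qquad(v\in T).\tag{4}$$

We choose the numbers $\alpha_v$ in order, and $\eta$ last. Take $\alpha_s=2e$, so that $\rho^*\in K_s^e$. Together with (3), this fixes the signs of all types off the path from the root to $t$. It therefore fixes the input $\mu$ of $t$. Take $\alpha_t=-\prod_j\mu_j$, so that $\ell_{t,\mu}(\rho^*)=0$.

Now compare two scenarios, in which $t$ has sign $+1$ and sign $-1$. Move up the path to a type $v$, and suppose that its successor on the path has opposite signs in the two scenarios. The two inputs of $v$ differ in exactly one entry, and all their entries are nonzero.

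- If $v$ is not uncertain, then $v\notin T$, and that entry is positive in one scenario and negative in the other. By (3), $v$ has opposite signs.
- If $v$ is uncertain, the two inputs have different products. Take $-\alpha_v$ to be the midpoint of these products. By (4), $v$ has opposite signs.

By induction, the root has opposite signs in the two scenarios. Every sign other than that of $t$ was fixed by a strict inequality, and these inequalities persist on a ball around $\rho^*$. On that ball the root's sign is a fixed sign times $\operatorname{sgn}\ell_{t,\mu}$. □

**Theorem 1.** *Let $H$ and $H'$ be regular hierarchies that satisfy Assumptions 1–3 and have a common oracle. There is an isomorphism $v\mapsto v'$ of their trees, preserving owners and weights, such that:*

1. *corresponding anchors induce the same distribution of actions at every $z$;*
2. *for each type $t$ there is $\gamma_t>0$ such that, for every $z$, the function $F^z_{t'}-\gamma_tF^z_t$ does not depend on $a_{i(t)}$;*
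3. *for each type $t$, we have $O_{t'}=O_t$, and $u_{t'}-\gamma_tu_t$ does not depend on $a_{i(t)}$.*

*By Lemma 1, under Assumption 4 this applies to all trees, weights, anchors and CPTs, and to almost all utilities.*

*Proof.* Fix $z$ and a $g$ that is admissible for both hierarchies. Then $H$ and $H'$ have the same walls.

*Step 1: the types.* By Lemma 4, each type $t$ has a wall $\pm\ell_{t,\mu}$. Lemma 3, applied to $H'$, gives $\ell_{t',\mu'}=\gamma_t\ell_{t,\mu}$ for some $t'$, $\mu'$ and $\gamma_t\ne0$. By (F1), $\beta_{t'}$ is proportional to $\beta_t$. Regularity makes $t'$ unique, and by symmetry $t\mapsto t'$ is a bijection under which walls of $t$ are walls of $t'$. By (F2), $t$ and $t'$ have the same owner $i$, and
$$\langle\cdot,F_{t'}\rangle=\gamma_t\langle\cdot,F_t\rangle\quad\text{on }R_{\{i\}}.\tag{5}$$
In particular $\beta_{t'}=\gamma_t\beta_t$, so neither $t'$ nor $\gamma_t$ depends on $z$ or $g$. Equation (5) also gives $K_t^e=K_{t'}^{e\operatorname{sgn}\gamma_t}$. Finally, (F2), (F3) and (5) show that
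$$\ell_{t',\mu'}\text{ is proportional to }\ell_{t,\mu}\quad\Longrightarrow\quad\mu'=\mu.\tag{6}$$

*Step 2: the tree.* Let $s\ne t$. By Lemmas 3 and 4, $s$ is above $t$ exactly when no ball contained in $K_s^+$ or $K_s^-$ carries a wall of $t$. By Step 1, this condition is the same for $s'$ and $t'$. So the bijection preserves the tree order.

*Step 3: signs and weights.* Let the type $s$, with owner $j$, be a successor of $t$. Apply Lemma 4 to $t$ and $s$. The other types that succeed $t$, and all types below them, have $\beta_v(\rho^0)\ne0$. By (3), their signs are constant near $\rho^0$. By Steps 1 and 2, the same is true in $H'$.

Take the balls for $e=+1$ and $e=-1$ inside such a neighborhood. Between these balls, entry $j$ of the input of $t$ differs by $p_s(h_j^+-h_j^-)$. The same entry for $t'$ differs by $\operatorname{sgn}(\gamma_s)\,p_{s'}(h_j^+-h_j^-)$. By Lemma 3 and (6), the inputs of $t$ and $t'$ agree on each ball. Hence $\gamma_s>0$ and $p_{s'}=p_s$. As weights sum to one, anchors occur in the same places and have the same weights.

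*Step 4: anchors and the root.* We show, by induction from the leaves, that the anchors succeeding $t$ and $t'$ have equal means $m$, and that $t$ and $t'$ have equal signs at every probe generic for both hierarchies.

By Lemmas 3 and 4 and (6), the inputs of $t$ and $t'$ agree at some such probe. The successors that are types contribute equally, by induction and Step 3. So the anchors have equal means, and the inputs agree at every such probe. By (5), the sign of $t'$ is then $\operatorname{sgn}\gamma_t$ times that of $t$. If $t$ is not the root, then $\gamma_t>0$ by Step 3. If $t$ is the root, the signs agree because the oracle is common, which forces $\gamma_t>0$.

The mean of an anchor is the expectation of $g_j$ under its distribution of actions. These means agree for every $z$ and an open set of $g$, which proves (1). Equation (5) is statement (2).

*Step 5: utilities and observations.* Apply statement (2) to interventions that set $X=x$ and $Z=z$. This gives the claim about utilities. If $f$ instead sets $Z=z'$, then
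$$F_t^z(a,f)=\mathbf 1\{z'_{O_t}=z_{O_t}\}\,\mathbb E_t[u_t\mid do(A=a);f].$$
The second factor does not depend on $z'$. Since $\beta_t\neq0$, it depends on $a_{i(t)}$ for some choice of the maps on $X$. So statement (2) determines the first factor, and with it $O_t$. □

We can now read off each type's causal model. The argument adapts the path interventions of [4, 11]. As [4] excludes children of the decision, we exclude children of the type's own action.

**Corollary 2.** *Let $H$ and $H'$ satisfy Assumptions 1–4 and have a common oracle. After a null set of CPTs and utilities is excluded for each choice of tree and graphs, the following also holds. Let $V$ be a state or signal with a directed path in $G_t$ to $U$ or to $D_{i(t)}$ whose interior lies in $X\cup Z$. If $V$ is a child of $A_{i(t)}$ in neither $G_t$ nor $G_{t'}$, then $V$ has the same parents and CPT for $t$ and $t'$.*

*Proof.* Put $i=i(t)$ and fix two values $b\ne b'$ of $A_i$. Let $\Phi$ be the difference between $F_t^z$ at $a_i=b$ and at $a_i=b'$. By Theorem 1, $\Phi$ is the same for $t$ and $t'$ up to the factor $\gamma_t$. Write $\Phi(L,w)$ for its value when the nodes of $L\subseteq X\cup Z$ are left unshifted, the other signals are set according to $z$, and the remaining chance nodes except $A_i$ are set to $w$.

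If $V$ is a signal, then $V\in O_t$ and $\Phi(\{V\},w)=P_t(z_V\mid w)\,\Phi(\emptyset,w)$. The last factor is nonzero for almost all $u_t$, so $P_t(z_V\mid w)$ is determined for every $z$.

If $V$ is a state, let $L$ be the interior of a shortest path of the stated kind, and write the value of $V$ separately from $w$. For all $z$, $w$ and $v\ne v'$, the difference
$$\Phi(L,w,v)-\Phi(L,w,v')\tag{7}$$
is a nonzero polynomial in the parameters. To see this, mark the value $v$ of $V$ and one value of each node of $L$, using $z$ for a signal. Let each node of $L$ take its marked value exactly when its predecessor does. Let $u_t=\mathbf 1\{A_i=b\}$, multiplied, if the path ends at $U$, by the indicator of the last marked value. Then (7) equals one. The zero set of a nonzero polynomial is null [10], and we exclude these sets for all types and all such shortest paths, in both hierarchies.

Conversely, $\Phi(L',\cdot)$ can depend on the value of $V$ only if $L'$ contains the interior of a path of the stated kind. So the shortest such paths have equal length in $G_t$ and $G_{t'}$, and $L$ is the interior of one in both graphs. In particular, $L$ contains no parent of $V$ in either graph.

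Now apply to $V$ the map that fixes $v$ and sends every other value to $v'$. In both hierarchies $\Phi$ becomes
$$P(v\mid w)\,\Phi(L,w,v)+\big(1-P(v\mid w)\big)\,\Phi(L,w,v').$$
Since (7) is nonzero, this determines $P(v\mid w)$. Finally, almost every CPT depends on each parent, so in both cases the parents are determined too. □

These results concern exact best responses in finite hierarchies. Regularity excludes hierarchies in which two types have identical utilities and CPTs, such as deep level-$k$ reasoning about a commonly known game.

## 2 NON-IDENTIFIABILITY WHEN $N=k+2$

We now show that the bound in Assumption 4 cannot be lowered for any $k$, even when all types hold the true causal model.

**Theorem 3.** *Let $k\ge0$. Take two agents with $A_i=D_i\in\{\pm1\}$, no signals, and one state $X$, which is uniform on $\{1,\dots,N\}$ for every type, where $N=k+2$. There is a weighted tree satisfying Assumption 3, with fixed anchors, and a nonempty open set of utilities on it, such that each resulting hierarchy $H$ has a common oracle with a hierarchy $H'$ that violates the conclusion of Theorem 1. Excluding a null set of utilities does not remove all such pairs.*

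*Proof.* The utility of a type of agent $i$ can be written as
$$u=a_i\,v(x)+a_1a_2\,w(x)+(\text{terms without }a_i).$$
Call $(v,w)\in\mathbb R^{2N}$ its *vector*. A local map on $A_i$ has the form $a\mapsto\kappa_i+\lambda_ia$. Fix a shift, and let $y$ be the mean decision of the other agent $j$. The type's *advantage*, meaning the coefficient of its decision in its expected utility, is $\langle\xi_i^y,(v,w)\rangle$, where
$$\xi_i^y:=\Big(\big(\mathbb E[\lambda_i\mathbf 1\{X=x\}]\big)_x,\ \big(\mathbb E[\lambda_i(\kappa_j+\lambda_jy)\mathbf 1\{X=x\}]\big)_x\Big).$$
Put $\omega(x):=\mathbb E[\lambda_1\lambda_2\mathbf 1\{X=x\}]$. Then $\xi_i^y=\xi_i^0+y\,(0,\omega)$.

*The hierarchy.* Let $\eta>0$ be small in terms of $N$, and let $\delta_1,\dots,\delta_N$ be the standard basis of $\mathbb R^N$. The tree has a main chain with alternating owners, made of three parts.

1. *The filter.* This is an even number of types, each with one successor. The vectors of each agent's filter types form an $\eta$-net of the unit sphere in $\mathbb R^{2N}$.
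2. *The gates.* For $l=1,\dots,k$ there is a gate, which is a type of agent 1 with vector $(0,\delta_{l+2})$, followed by a connecting type with vector $0$. The gate gives weight $1/4$ to the connecting type and $3/4$ to a side chain. The side chain consists of two types with vector $(0,\delta_{l+2})$ and a uniform anchor.
3. *The tail.* This consists of types $b_1,b_2,b_3,b_4$ and a uniform anchor. Their vectors are $(0,\delta_1)$, $(0,\delta_1+\delta_2)$, $(0,\delta_2)$ and $0$.

Only the $k$ gates are uncertain. Let $H$ have any utilities whose vectors are at distance less than $\eta$ from these. Obtain $H'$ by replacing the utilities $(u_1,u_2,u_3)$ of $b_1,b_2,b_3$ with
$$(u_3,\,-u_2,\,-u_1).$$
An isomorphism that preserves weights must fix $b_1$, whose vectors in $H$ and $H'$ are not proportional. So the conclusion of Theorem 1 fails. The replacement is an invertible linear map, which gives the last claim of the theorem.

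It remains to find, for each shift, response profiles for $H$ and $H'$ with the same root decision. We use pure decisions, chosen identically on the side chains and at $b_4$. It suffices to give the same decision, in both hierarchies, to one type of the main chain at or above $b_1$. The types above it then face identical problems.

*The filter.* If some filter type has a decision that is optimal against both $y=1$ and $y=-1$, we are done. Otherwise every filter vector of agent $i$ has inner products of strictly opposite signs with $\xi_i^{1}$ and $\xi_i^{-1}$. In particular $\omega\neq0$, and we rescale all the $\xi_i^y$ so that $|\omega|=1$.

Let $n^\pm:=\xi_i^{\pm1}/|\xi_i^{\pm1}|$. If $|n^++n^-|>4\eta$, the unit vector along $n^++n^-$ has inner product greater than $2\eta$ with both $n^+$ and $n^-$. A filter vector within $2\eta$ of it then has two positive inner products, which is a contradiction. Hence
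$$(0,2\omega)=\xi_i^1-\xi_i^{-1}=\big(|\xi_i^1|+|\xi_i^{-1}|\big)\big(n^++O(\eta)\big).$$
It follows that $|\xi_i^1|\le2+O(\eta)$ and $n^\pm=\pm(0,\omega)+O(\eta)$. Put $\theta_i:=|\xi_i^1|-1$. For a type below the filter, with owner $i$ and unperturbed vector $(0,w)$, we obtain:

- **(a)** against a pure decision $y$, its advantage has the sign of $y\langle\omega,w\rangle+O(\eta)$;
- **(b)** against a mean decision $y$, its advantage is $(\theta_i+y)\langle\omega,w\rangle+O(\eta)$.

*The gates.* Suppose that $|\omega(l+2)|\ge1/(2\sqrt N)$ for some $l$. Let $y_0$ be the decision of the first type on the side chain of gate $l$. If $|\theta_1|\ge1/4$, then (b) for the second type on that chain and (a) for the first give $y_0=\operatorname{sgn}\theta_1$. So $|\theta_1+3y_0/4|\ge1/2$, and this also holds if $|\theta_1|<1/4$. By (b), the gate's advantage is
$$\big(\theta_1+\tfrac34y_0+\tfrac14y\big)\,\omega(l+2)+O(\eta),$$
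where $y$ is the decision of its connecting type. The sign of this expression does not depend on $y$, and we are done.

*The tail.* In the remaining case $\omega(1)^2+\omega(2)^2>3/4$. Put $L_1=\omega(1)$, $L_2=\omega(1)+\omega(2)$, $L_3=\omega(2)$ and $s_l=\operatorname{sgn}L_l$. Call $l$ *critical* if $|L_l|<1/10$. Since $\max(|L_1|,|L_3|)>3/5$, at most one index is critical.

Let $\phi_l:\{\pm1\}\to\{\pm1\}$ be a best-response function of $b_l$ in $H$. By (a), $\phi_l(y)=s_ly$ whenever $l$ is not critical. If $b_4$ decides $y$, then $b_1$ may decide
$$\phi_1(\phi_2(\phi_3(y)))\ \text{ in }H,\qquad\phi_3(-\phi_2(-\phi_1(y)))\ \text{ in }H'.$$
Table 1 shows that these decisions are equal in every case.

| Critical index | Relation between signs | Common decision |
|---|---|---|
| none | none needed | $s_1s_2s_3\,y$ |
| 1 | $s_2=s_3$ | $\phi_1(y)$ |
| 2 | $s_1=-s_3$ | $s_1\phi_2(s_3y)$ |
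| 3 | $s_1=s_2$ | $\phi_3(y)$ |

Table 1: The decision of $b_1$ in both hierarchies. □

## 3 THE ROLE OF MEDIATION

Theorem 1 shifts the action nodes, which is possible because they mediate between decisions and utilities. When $A_i=D_i$ and only states that do not descend from actions are shifted, each agent's task is unmediated. Identification then fails already for the first opponent, even if no agent has a dominant action, as Assumption 9 of [4] requires.

**Theorem 4.** *If shifts are restricted to the states, Theorem 1 fails on a nonempty open set of utilities, with two types, $k=0$, $N=3$ and no dominant actions.*

*Proof.* Let $A_i=D_i\in\{\pm1\}$, take no signals, and let $X$ be uniform on $\{-1,0,1\}$ for both types. The root has utility $a_1(4x+a_2)$. Its only successor is a type with utility $a_2(4x-2)$, followed by an anchor. Perturb each utility by less than $1/4$ in the supremum norm. Neither type has a dominant action.

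Let $\bar x$ be the mean of $X$ under the shift, and let $y$ be the mean decision of agent 2. The two advantages are $4\bar x+y$ and $4\bar x-2$, with errors smaller than $1/4$. If $|4\bar x|\ge5/4$, the root decides $\operatorname{sgn}\bar x$ whatever $y$ is. Otherwise the second advantage is negative, so $y=-1$. In both cases the root's optimal decisions do not depend on the perturbation of the second utility. □
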